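# Sharp Learnability of Total Variation Regularized Additive Models for Every Modulus of Continuity of the Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider generalized additive models in $p$ variables whose weight functions have total variations summing to at most $C$. Matsushima (2018) bounded their Rademacher complexity on $m$ samples by $\rho C\sqrt{5\lceil\log p\rceil/m}$ when the loss is $\rho$-Lipschitz. We determine the worst-case complexity up to a universal constant, for all $m,p,C$ and every concave modulus of continuity $\omega$ of the loss. For Lipschitz losses bounded by $c$, it is of order $\min\{c,(c\rho C\sqrt p/m)^{1/2}\}$ when $p\le(\rho C/c)^2$. For $\frac12$-Hölder losses and $m>p$, it is of order $p^{1/4}\log^{3/4}(em/p)/\sqrt m$. The rate $m^{-1/2}$ holds exactly when $\int_0^1\omega(t)^{4/3}t^{-5/3}dt<\infty$. In the Lipschitz case we also replace the leading constant $5$ by its optimal value $1/8$.

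## 1 Introduction

A generalized additive model (GAM; Hastie and Tibshirani, 1987) predicts from $\mathbf x\in\mathbb R^p$ by
$$f(\mathbf x)=\sum_{j=1}^p f_j(x_j).$$
We ask how well such predictors generalize when only the total variation of the weight functions $f_j$ is controlled and the distribution of the data is arbitrary.

**Definition 1.** Let $\mathrm{TV}(g)$ be the supremum of $\sum_r|g(z_{r+1})-g(z_r)|$ over increasing real sequences. The class $\mathrm{GAM}_p(C)$ consists of the predictors whose weight functions have compact support and satisfy $\sum_j\mathrm{TV}(f_j)\le C$.

**Definition 2.** For a loss $\ell:\mathbb R\times Y\to\mathbb R_+$ and a sample $(\mathbf x_i,y_i)_{i\le m}$, consider
$$\frac1m\,\mathbb E\sup_{f\in \mathrm{GAM}_p(C)}\sum_{i=1}^m\xi_i\,\ell(f(\mathbf x_i),y_i).$$
This is the *Rademacher complexity* when the $\xi_i$ are independent uniform signs, and the *Gaussian complexity* when they are independent standard normal variables.

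The main theorem of Matsushima (2018) says that, for $p>2$ and a $\rho$-Lipschitz loss, the Rademacher complexity is at most
$$\rho C\sqrt{5\lceil\log p\rceil/m},\tag{1}$$
and the Gaussian complexity is at most $\sqrt{2/\pi}$ times this. The definition there has an absolute value inside the supremum. The proof uses the form above, and this is necessary, since a constant loss would otherwise violate (1).

The bound (1) does not use boundedness of the loss, although the generalization bound derived from it assumes boundedness. It also says nothing about losses that are not Lipschitz. We treat both issues together.

**Definition 3.** A *modulus* is a nonzero, continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A loss has modulus $\omega$ if $|\ell(z,y)-\ell(z',y)|\le\omega(|z-z'|)$ for all $z,z',y$. We write $\mathfrak R_m$ and $\mathfrak G_m$ for the suprema of the two complexities over all label sets, all such losses and all samples of size $m$.

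**Definition 4.** Let $k=\lfloor\log_2p\rfloor$ and $N=\lfloor\log_2m\rfloor$. Call a level $n\ge0$ *coarse* if $n\le k$ and *fine* otherwise, and put
$$\eta_n=\begin{cases}2^{-n/2}\sqrt{k+1-n},&n\le k,\\ 2^{k/2-n},&n>k.\end{cases}$$
A *budget* is a nonnegative sequence $a$ with $\sum_{n\le k}a_n\le1$ and $\sum_{n>k}a_n^2\le1$. Define
$$\Psi_m=\sup_{a\text{ a budget}}\ \sum_{n=0}^N2^{n/2}\,\omega\big(C\min\{1,a_n\eta_n\}\big).$$

Our main theorem states that $\mathfrak R_m\asymp\mathfrak G_m\asymp\Psi_m/\sqrt m$. Unless stated otherwise, $\lesssim$ and $\asymp$ hide universal constants, and $K$ denotes such a constant. Corollary 1 evaluates $\Psi_m$ and gives the rates in the abstract.

Dudley's entropy bound corresponds to taking every $a_n=1$. The budget expresses that a single predictor cannot be hard to approximate at all levels at once. Its errors add in $\ell^1$ over the coarse levels and in $\ell^2$ over the fine ones.

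Section 2 collects properties of total variation, and Section 3 proves the technical lemmas. Section 4 contains the main theorem and its corollaries. Section 5 discusses earlier work and gives lower bounds for learning algorithms.

## 2 Properties of Total Variation

The first two properties are used for upper bounds. The first is due to Matsushima (2018).

**Property 1.** *Let $g$ have compact support, let $z_1\le\dots\le z_m$, and let $S_r=\xi_1+\dots+\xi_r$ with $S_0=0$. Then $|g|\le\mathrm{TV}(g)/2$ and*
$$\sum_r\xi_rg(z_r)\le\tfrac12\mathrm{TV}(g)\big(\max_rS_r-\min_rS_r\big).$$

*Proof.* Put $v_r=g(z_r)$ and $v_0=v_{m+1}=0$. The differences $v_r-v_{r+1}$ sum to zero, and their absolute values sum to at most $\mathrm{TV}(g)$. The inequality follows from $\sum_r\xi_rv_r=\sum_{r=0}^mS_r(v_r-v_{r+1})$. The case $m=1$ bounds $|g|$. ∎

The next property says that a monotone function cannot be far from linear at many scales. Let $\mu$ be a nonnegative measure on $\{1,\dots,2^L\}$ with total mass $|\mu|$. For a dyadic interval $I$ of depth $l$, that is, of length $2^{L-l}$, put
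$$\Phi_I=2^{-l/3}\mu(I)^{2/3}.$$
If $l<L$ and $I$ has left and right halves $I',I''$, put $\beta_I=(\mu(I')-\mu(I''))/\mu(I)$, with $0/0=0$.

**Property 2.** *There are functions $\psi_I$, independent of $\mu$, with values in $[0,1]$ and vanishing off $I$, such that*
$$\mu(\{1,\dots,r\})=|\mu|\,r2^{-L}+\frac12\sum_I\beta_I\mu(I)\psi_I(r),\qquad \sum_I\beta_I^2\Phi_I\le9|\mu|^{2/3}.$$
*The sums run over dyadic intervals of depth less than $L$.*

*Proof.* The identity is obtained by summing the Haar expansion of $\mu$. The function $\psi_I$ is the tent of height one on $I$. For the inequality, note that
$$\Phi_{I'}+\Phi_{I''}=\Phi_I\,\frac{(1+\beta_I)^{2/3}+(1-\beta_I)^{2/3}}2\le\Phi_I\Big(1-\frac{\beta_I^2}9\Big),$$
because $\binom{2/3}{2}=-\frac19$ and all higher even binomial coefficients are negative. Now sum over $I$ and telescope. ∎

The remaining two properties are used for lower bounds.

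**Property 3.** *There is a map $\mathbf x:\{\pm1\}^{4p}\to\mathbb R^p$ such that for every $w\in\mathbb R^{4p}$, some $f\in\mathrm{GAM}_p(32\|w\|_1)$ satisfies $f(\mathbf x(s))=\langle w,s\rangle$ for all $s$.*

*Proof.* Encode each group of four signs by a number in $\{1,\dots,16\}$. A function on this set that is bounded by $A$ has a compactly supported extension of total variation at most $32A$. ∎

**Property 4.** *There are points $\mathbf x(h,s)\in\mathbb R^p$, for $1\le h\le2^k$ and $s\in[0,1]$, with the following property. If $F_1,\dots,F_{2^k}$ are continuous, piecewise linear and zero at $0$ and $1$, then $f(\mathbf x(h,s))=F_h(s)$ for all $h,s$ and some*
$$f\in\mathrm{GAM}_p\Big(2\Big(\sum_h\int_0^1(F_h')^2\Big)^{1/2}\Big).$$

*Proof.* Let $H$ be a Hadamard matrix of order $P=2^k$. Put $x_j(h,s)=H_{hj}s$ for $j\le P$, and leave the other variables unused. For $j\le P$, let $f_j$ be the odd function that equals $P^{-1}\sum_hH_{hj}F_h$ on $[0,1]$ and vanishes outside $[-1,1]$. Since $HH^\top=PI$, we have $f(\mathbf x(h,s))=F_h(s)$. By Cauchy–Schwarz,
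$$\sum_j\mathrm{TV}(f_j)\le2\Big(P\sum_j\int_0^1(f_j')^2\Big)^{1/2}=2\Big(\sum_h\int_0^1(F_h')^2\Big)^{1/2}.\qquad∎$$

## 3 Technical Lemmas

Throughout this section $C=1$. In Lemmas 1–3 the sample is arbitrary and fixed. We identify a predictor with its vector of values in $\mathbb R^m$ and use the norm $\|v\|^2=m^{-1}\sum_iv_i^2$.

**Lemma 1.** *There are sets $T_n\subset\mathbb R^m$ with $\log|T_n|\lesssim2^n$ such that every $f\in\mathrm{GAM}_p(1)$ has a budget $a$ with $\operatorname{dist}(f,T_n)\lesssim a_n\eta_n$ for all $n\ge0$.*

We first approximate by subspaces. Call a family $\mathcal V$ of linear subspaces of $\mathbb R^m$ *$n$-small* if $\log|\mathcal V|\lesssim2^n$ and each member has dimension $\lesssim2^n$. Write $\operatorname{dist}(f,\mathcal V)$ for the distance from $f$ to their union.

*Proof of Lemma 1.* Lemmas 2 and 3 below give $n$-small families $\mathcal V_n$ for which $\delta_n=\operatorname{dist}(f,\mathcal V_n)$ satisfies
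$$\sum_{n\le k}\delta_n/\eta_n\lesssim1,\qquad\sum_{n\ge0}(\delta_n/\eta_n)^2\lesssim1.\tag{2}$$
For each subspace $W$, fix a $\frac18$-net $\mathcal N(W)$ of its unit ball that contains $0$ and has at most $17^{\dim W}$ points. Given $f$, let $V_n\in\mathcal V_n$ be nearest to $f$. Let $v_n$ be the projection of $f$ on $W_n=V_0+\dots+V_n$.

Starting from $t_{-1}=0$, we construct $t_n\in W_n$ with $\|f-t_n\|\le1$. We have $\|v_n-t_{n-1}\|\le\|f-t_{n-1}\|\le1$. Let $r$ be the least element of $\{1,2^{-1},\dots,2^{-2n}\}$ with $r\ge\|v_n-t_{n-1}\|$. Let $t_n$ be a point of $t_{n-1}+r\mathcal N(W_n)$ nearest to $v_n$. Then $\|f-t_n\|\le\|f-t_{n-1}\|$ by Pythagoras, and
$$\|f-t_n\|\le\delta_n+\frac r8\le\delta_n+\frac14\|f-t_{n-1}\|+\frac{4^{-n}}8.$$
Step $n$ involves at most $\exp(K2^n)$ choices, so the set $T_n$ of all possible $t_n$ has $\log|T_n|\lesssim2^n$.

The recursion gives $\|f-t_n\|\le\sum_{l\le n}4^{l-n}(\delta_l+4^{-l})$. Since $\eta_{l+1}\ge\eta_l/2$ and $\eta_l\ge2^{-l}$,
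$$\frac{\|f-t_n\|}{\eta_n}\le\sum_{l\le n}2^{l-n}\Big(\frac{\delta_l}{\eta_l}+2^{-l}\Big).$$
By Young's inequality, this one-sided convolution preserves both bounds in (2). ∎

We now prove the two lemmas used above, beginning with the fine levels.

**Lemma 2.** *For any $q$ of the variables there are $n$-small families $\mathcal V_n$, defined whenever $2^n\ge q$, such that every $f\in\mathrm{GAM}_q(1)$ in these variables satisfies*
$$\sum_{n:\,2^n\ge q}4^n\operatorname{dist}(f,\mathcal V_n)^2\lesssim q.$$

*Proof.* Choose $L$ with $m\le2^L<2m$. Rank the sample by each variable, breaking ties in a fixed way. Split the increments of each $f_j$ along its ranking, starting from the value $0$, into positive and negative parts. This gives $2q$ measures on $\{1,\dots,2^L\}$ of combined mass at most $1$.

A *node* $I$ is a dyadic interval of depth less than $L$ attached to one of these $2q$ measures. Property 2 gives
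$$f=f_0+\sum_Ib_I\psi_I,\qquad\|b_I\psi_I\|^2\le\beta_I^2\Phi_I^3,\qquad\sum_I\beta_I^2\Phi_I\le9(2q)^{1/3}.\tag{3}$$
Here $f_0$ lies in the span of the $q$ rank vectors, $|b_I|=|\beta_I|\mu(I)/2$, and $\psi_I$ is the tent evaluated at the ranks. The vectors $\psi_I$ do not depend on $f$, and $\|\psi_I\|^2\le2^{1-l}$ at depth $l$.

*The family.* Fix $n$ and let $l_0=\log_2(2^n/q)\ge0$. Give a node of depth $l$ the cost $1+(l-l_0)_+$. For a constant $K_0$, let $\mathcal V_n$ consist of the spaces spanned by the rank vectors and by the $\psi_I$ of a set of nodes with total cost at most $K_02^n$. The number of these sets is at most
$$e^{K_02^n}\prod_I\big(1+e^{-\mathrm{cost}(I)}\big)\le\exp\Big(K_02^n+\sum_{l\ge0}2q\,2^le^{-(l-l_0)_+}\Big)\le\exp(K2^n).$$
The dimensions are at most $q+K_02^n$, so $\mathcal V_n$ is $n$-small.

*The approximation.* Put $\lambda_n=q^{1/3}2^{-n}$. Select the nodes independently with probabilities $\pi_I=\min\{1,(\Phi_I/\lambda_n)^{3/2}\}$, and let
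$$\tilde f=f_0+\sum_{I\text{ selected}}b_I\psi_I/\pi_I.$$
At depth $l$ there are $2q2^l$ nodes, and their values $\Phi_I^{3/2}$ sum to at most $2^{-l/2}$. The expected number selected at this depth is therefore at most
$$2^n\min\{2^{1+l-l_0},\,2^{-(l-l_0)/2}\}.$$
Hence the expected total cost is at most $K_02^n/3$ for a suitable universal $K_0$.

Since $\mathbb E\tilde f=f$ and the selections are independent,
$$\mathbb E\|f-\tilde f\|^2\le\lambda_n^{3/2}\sum_{I:\,0<\Phi_I<\lambda_n}\beta_I^2\Phi_I^{3/2}=:E_n.$$
By Markov's inequality, some realization has cost at most $K_02^n$ and squared error at most $3E_n$. Finally, by (3),
$$\sum_n\lambda_n^{-2}E_n\le\sum_{I:\,\Phi_I>0}\beta_I^2\Phi_I^{3/2}\sum_{n:\,\lambda_n>\Phi_I}\lambda_n^{-1/2}\lesssim\sum_I\beta_I^2\Phi_I\lesssim q^{1/3}.$$
As $\lambda_n^{-2}=4^nq^{-2/3}$, the lemma follows. ∎

For the coarse levels we use the majorizing measure theorem (Talagrand, 2014, Chapter 2). For bounded $F\subset\mathbb R^m$, let $w(F)=\mathbb E\sup_{v\in F}m^{-1/2}\sum_i\gamma_iv_i$ with independent standard normal $\gamma_i$. The theorem gives sets $U_l\subset F$ with
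$$|U_l|\le2^{2^l},\qquad\sup_{v\in F}\sum_{l\ge0}2^{l/2}\operatorname{dist}(v,U_l)\lesssim w(F).\tag{4}$$

**Lemma 3.** *There are $n$-small families $\mathcal V_n$, $0\le n\le k$, such that $\sum_{n\le k}\operatorname{dist}(f,\mathcal V_n)/\eta_n\lesssim1$ for every $f\in\mathrm{GAM}_p(1)$.*

*Proof.* For $u\ge0$ put $M_u=2^{u+2^u}$. Let $F_u$ be the set of predictors with $\sum_j\mathrm{TV}(f_j)\le1$ and $\max_j\mathrm{TV}(f_j)\le M_u/p$.

Let $Z_j$ be $m^{-1/2}$ times the largest absolute partial sum of the $\gamma_i$ in the order of variable $j$. Lévy's inequality gives $\mathbb P(Z_j>t)\le2e^{-t^2/2}$. Using Property 1 and $t=\sqrt{2\log M_u}$, we get
$$w(F_u)\le t+\frac{M_u}p\sum_j\mathbb E(Z_j-t)_+\lesssim2^{u/2}.$$
Take sets $U_{u,l}$ from (4), and put $U_{u,l}=\{0\}$ for $l<0$. Then
$$\sum_{l\in\mathbb Z}2^{l/2}\operatorname{dist}(g,U_{u,l})\lesssim2^{u/2}\qquad(g\in F_u).\tag{5}$$

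Given $f$, assign the variable $j$ to the group $J_u$, where $u\ge0$ is least with $p\,\mathrm{TV}(f_j)\le2^{2^u}$. Put
$$A_u=2^{-u}+\sum_{j\in J_u}\mathrm{TV}(f_j),\qquad g_u=A_u^{-1}\sum_{j\in J_u}f_j.$$
Then $f=\sum_uA_ug_u$, $g_u\in F_u$ and $\sum_uA_u\le3$.

*The family.* Fix $n\le k$ and let $h=k+1-n$. Define the integer $v=v(n)$ by $2h\le2^v<4h$, and put $l(n,u)=n-\lceil(v-u)/2\rceil$ for $0\le u\le v$. Each variable outside $J_0\cup\dots\cup J_v$ has $\mathrm{TV}(f_j)>4^h/p$. So there are fewer than $s=2^{n-h}$ such variables, and none if $n\le h$.

A member of $\mathcal V_n$ is spanned by one point of each $U_{u,l(n,u)}$, $0\le u\le v$, together with, if $n>h$, one subspace of level $n$ from Lemma 2 for some set of $s$ variables. At most $2n+1$ of the chosen points are nonzero. Also $\sum_u2^{l(n,u)}\lesssim2^n$ and $\log\binom ps\le s\log(e4^h)\lesssim2^n$. Thus $\mathcal V_n$ is $n$-small.

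*The approximation.* Lemma 2 approximates the sum of the groups beyond $v$ within $K\sqrt s\,2^{-n}$. Since $\eta_n\asymp2^{(v-n)/2}$ and $2^{n/2}\lesssim2^{(v-u)/4}2^{l(n,u)/2}$,
$$\frac{\operatorname{dist}(f,\mathcal V_n)}{\eta_n}\lesssim2^{-h/2}+\sum_{u\le v}A_u\,2^{-v/2}\,2^{(v-u)/4}\,2^{l(n,u)/2}\operatorname{dist}(g_u,U_{u,l(n,u)}).$$
The terms $2^{-h/2}$ have a bounded sum over $n$. For fixed $u\le v$, the map $n\mapsto l(n,u)$ is injective on $\{n:v(n)=v\}$. By (5), the remaining terms therefore sum to at most
$$K\sum_uA_u\sum_{v\ge u}2^{-(v-u)/4}\lesssim1.\qquad∎$$

For the lower bound, we show that one sample can carry independent perturbations at many levels. For $n\le N$, split $\{1,\dots,2^N\}$ into $2^n$ consecutive blocks of equal size. Let $B_n(i)$ be the block containing $i$.

**Lemma 4.** *Let $S\subset\{0,\dots,N\}$ and $d_n>0$ for $n\in S$. Assume one of the following:*

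- *all levels in $S$ are coarse and $\sum_{n\in S}d_n/\min\{1,\eta_n\}\le3$;*
- *all levels in $S$ are fine and $\sum_{n\in S}(d_n/\eta_n)^2\le1$.*

*Then there are points $\mathbf x_1,\dots,\mathbf x_{2^N}$ and numbers $\tau_n(i)\in[0,1]$ such that, for every choice of $\sigma_{n,B}\in[-1,1]$, some $f\in\mathrm{GAM}_p(1)$ satisfies*
$$f(\mathbf x_i)=\kappa\sum_{n\in S}d_n\tau_n(i)\,\sigma_{n,B_n(i)}\qquad\text{for all }i.$$
*Here $\kappa\in(0,1]$ is universal, each $\tau_n$ has average at least $1/2$, and $\tau_N\equiv1$ if $N\in S$.*

*Proof. Fine levels.* Use the points $\mathbf x(h,s)$ of Property 4 in lexicographic order, with $s$ running over the midpoints of the dyadic intervals of length $2^{k-N}$. A block of level $n$ corresponds to one value of $h$ and one dyadic interval of length $2^{k-n}$. Let $\tau_n$ be the tent of height one on each such interval. Its average over the sample is $1/2$ for $n<N$, and it equals $1$ on the sample for $n=N$.

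Let $F_h$ be the sum of the tents belonging to $h$, with coefficients $d_n\sigma_{n,B}$. The derivatives of the tents are orthogonal, so
$$\sum_h\int_0^1(F_h')^2\le2^k\sum_{n\in S}\big(2^{n-k+1}d_n\big)^2=4\sum_{n\in S}(d_n/\eta_n)^2\le4.$$
By Property 4, any $\kappa\le1/4$ works.

*Coarse levels.* Let $n\le k$ and $D=2^n$. We claim that there is a sign matrix $X_n$ with $D$ rows and at most $2^{(k+n)/2}$ columns such that
$$\|X_n^\top z\|_\infty\gtrsim\min\{1,\eta_n\}\,\|z\|_1\qquad(z\in\mathbb R^D).\tag{6}$$
A Hadamard matrix gives the lower bound $D^{-1/2}\|z\|_1$. This suffices when $k-n$ is below a large constant.

Otherwise, let $b$ be the largest power of two with $b\le\min\{D,(k-n)/16\}$. Split $z$ into $b$ parts $z^{(1)},\dots,z^{(b)}$ of equal length, and let $s$ be a uniform sign vector. By the Paley–Zygmund inequality and symmetry, each event $\langle s^{(r)},z^{(r)}\rangle\ge\frac12\|z^{(r)}\|_2$ has probability at least $3/32$. These events are independent, so
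$$\mathbb P\Big(\langle s,z\rangle\ge\tfrac12\sqrt{b/D}\,\|z\|_1\Big)\ge11^{-b}.$$
For any probability measure on $\mathbb R^D$, the $\epsilon$-net theorem (Blumer et al., 1989) gives $O(D\epsilon^{-1}\log(2/\epsilon))$ points of the support that meet every half-space of measure at least $\epsilon$. Take these points, with $\epsilon=11^{-b}$, as the columns of $X_n$. Their number is at most $KD16^b\le2^{(k+n)/2}$, and $\sqrt{b/D}\asymp\min\{1,\eta_n\}$. This proves (6).

By duality, (6) says that every vector in $[-1,1]^D$ equals $X_nw$ for some $w$ with $\|w\|_1\lesssim1/\min\{1,\eta_n\}$. Give the point $i$ the signs in row $B_n(i)$ of $X_n$, for all $n\in S$. This uses at most $\sum_{n\le k}2^{(k+n)/2}<4p$ signs. Property 3 now gives the conclusion with $\tau_n\equiv1$. ∎

The last lemma reduces $\Psi_m$ to well separated scales. From now on we use freely that a modulus is subadditive and that $\omega(t)/t$ is nonincreasing.

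**Lemma 5.** *(a) Let $S$ be a finite set of levels, all coarse or all fine, and let $a_n\ge0$. Let $A$ be the $\ell^1$ norm of $(a_n)_{n\in S}$ in the coarse case and its $\ell^2$ norm in the fine case. For $t>0$,*
$$\sum_{n\in S}2^{n/2}\min\{t,a_n\eta_n\}\le5\max_{n\in S}2^{n/2}\min\{t,A\eta_n\}.$$

*(b) There are $S$ and $(d_n)_{n\in S}$ satisfying the hypothesis of Lemma 4, with $\sum_{n\in S}2^{n/2}\omega(d_n)\gtrsim\Psi_m$, such that for distinct $n,n'\in S$ with $d_{n'}\le d_n$,*
$$\omega(d_{n'})\le\frac{\omega(d_n)}2,\qquad\frac{\omega(d_{n'})}{d_{n'}}\ge2\,\frac{\omega(d_n)}{d_n},\qquad d_{n'}\le\frac{d_n}4.\tag{7}$$

*Proof.* (a) The terms with $A\eta_n\ge t$ are bounded by a geometric series, whose sum is at most $2+\sqrt2$ times the maximum. The other terms sum to at most $\sqrt2$ times the maximum. This is immediate in the coarse case. In the fine case it follows from Cauchy–Schwarz, because $2^n\eta_n^2=2^{k-n}$.

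(b) Take an optimal budget and put $d_n=\min\{1,a_n\eta_n\}$. Discard the zero terms. Keep either the coarse or the fine levels, whichever contribute more.

Group the levels by $\lfloor\log_2(\omega(d_n)/d_n)\rfloor$. Apply (a) to each group, with $t$ the largest $d_n$ in it. Keep only the maximizing level $n$ of the group, and replace its $d_n$ by $\min\{t,A\eta_n\}$. The new value lies in $[d_n,t]$, so its slope $\omega(d)/d$ stays in the same dyadic class. The sum loses at most a factor $10$. The $\ell^1$ or $\ell^2$ norm of $(d_n/\eta_n)$ remains at most $1$.

Next, group the surviving levels by $\lfloor\log_2\omega(d_n)\rfloor$ and keep the largest level of each group. This loses a constant factor, because $2^{n/2}$ grows geometrically.

Finally, fix the parities of the two integer parts, losing at most a factor $4$. The first two inequalities of (7) now hold, and they imply the third. In particular $\sum_nd_n\le4/3$. In the coarse case this gives $\sum_nd_n/\min\{1,\eta_n\}\le4/3+1<3$. ∎

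## 4 Main Result

**Theorem 1.** *For all $m,p\ge1$, all $C>0$ and every modulus $\omega$,*
$$\mathfrak R_m\asymp\mathfrak G_m\asymp\frac{\Psi_m}{\sqrt m}.\tag{8}$$
*If $\omega(t)=\rho t$, then also*
$$\max\{\mathfrak R_m,\mathfrak G_m\}\le\frac{\rho C}{\sqrt m}\Big(\sqrt{\frac{\log p}8}+\frac32\Big),\tag{9}$$
*and $1/8$ cannot be replaced by a smaller number for either complexity.*

For every $p>2$, the bound (9) is smaller than both (1) and its Gaussian counterpart.

*Proof.* Let $\bar\omega(t)=\omega(C\min\{t,1\})$, and let $\bar z$ denote $z$ clipped to $[-\frac12,\frac12]$. If $\ell$ has modulus $\omega$, then $\ell(C\bar z,y)$ has modulus $\bar\omega$. By Property 1, it gives on $\mathrm{GAM}_p(1)$ the same loss class as $\ell$ gives on $\mathrm{GAM}_p(C)$. Conversely, if $\ell$ has modulus $\bar\omega$, then $\ell(z/C,y)$ has modulus $\omega$. So for (8) we may assume that $C=1$ and that $\omega$ is constant on $[1,\infty)$.

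By Jensen's inequality, $\mathfrak G_m\ge\sqrt{2/\pi}\,\mathfrak R_m$. We therefore need the lower bound only for $\mathfrak R_m$.

*Upper bound.* For $t\in\mathbb R^m$ let $X_t=m^{-1/2}\sum_i\xi_i\ell(t_i,y_i)$. Since $\omega(s)^2\le\omega(r)^2(1+s^2/r^2)$ for all $r>0$,
$$\frac1m\sum_i\big(\ell(t_i,y_i)-\ell(t_i',y_i)\big)^2\le2\,\omega(\|t-t'\|)^2.\tag{10}$$
Take the sets $T_n$ of Lemma 1 and $T_{-1}=\{0\}$. With $0/0=0$, let
$$W=\max_{0\le n\le N}\ \max_{t\in T_n,\ t'\in T_{n-1}}\frac{|X_t-X_{t'}|}{2^{n/2}\,\omega(\|t-t'\|)}.$$
By (10) and a union bound, $\mathbb P(W>u)\le\sum_n2\exp(K2^n-u^22^n/4)$. Hence $\mathbb EW\lesssim1$.

For $f\in\mathrm{GAM}_p(1)$ put $d_n=\operatorname{dist}(f,T_n)$, and telescope along the nearest points of the $T_n$. The last link is bounded by Cauchy–Schwarz and (10). This gives
$$X_f-X_0\le W\sum_{n=0}^N2^{n/2}\big(\omega(d_n)+\omega(d_{n-1})\big)+\sqrt{2m}\,\|\xi\|\,\omega(d_N).$$
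We have $\omega(d_{-1})\le\omega(1)\le\Psi_m$ and $m<2^{N+1}$. By Lemma 1, the right side is at most $K(W+\|\xi\|)\Psi_m$, uniformly in $f$. Taking expectations proves the upper bound.

*Lower bound.* Take $S$ and $(d_n)$ from Lemma 5(b), and the $M=2^N$ points of Lemma 4. List $S$ as $n_1,\dots,n_R$ in order of decreasing $d_n$. We abbreviate the subscript $n_r$ to $r$. For labels $\theta\in(\mathbb R/2\pi\mathbb Z)^R$ define
$$\ell(z,\theta)=\frac\kappa8\sum_{r=1}^R\omega(d_r)\Big(1+\sin\Big(\theta_r+\frac z{\kappa d_r}\Big)\Big).$$
This loss has modulus $\omega$. Indeed, for $t=|z-z'|$ the geometric decay in (7) gives
$$|\ell(z,\theta)-\ell(z',\theta)|\le\frac14\Big(\sum_{d_r\le t}\omega(d_r)+t\sum_{d_r>t}\frac{\omega(d_r)}{d_r}\Big)\le\omega(t).$$

Give the points independent uniform labels $(\theta_{r,i})_r$, independent of the Rademacher signs $\xi_i$. Starting from $g_0=0$, define successively
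$$\vartheta_{r,i}=\theta_{r,i}+\frac{g_{r-1}(i)}{d_r}+\pi\mathbf 1\{\xi_i=-1\},\qquad\sigma_{r,B}=\operatorname{sign}\sum_{i\in B}\cos\vartheta_{r,i},$$
$$g_r(i)=g_{r-1}(i)+d_r\tau_r(i)\,\sigma_{r,B_r(i)}.$$
Given $\xi$ and the earlier label coordinates, $(\vartheta_{r,i})_i$ is a fixed translate of $(\theta_{r,i})_i$. Hence all the $\vartheta_{r,i}$ are independent and uniform on the circle. By Lemma 4, some $f\in\mathrm{GAM}_p(1)$ has $f(\mathbf x_i)=\kappa g_R(i)$ for all $i\le M$.

Fix $r$ and $i$, and write $B=B_r(i)$. Then
$$\xi_i\sin\Big(\theta_{r,i}+\frac{g_R(i)}{d_r}\Big)=\sin\big(\vartheta_{r,i}+\tau_r(i)\sigma_{r,B}+\Delta\big),\qquad\Delta=\frac{g_R(i)-g_r(i)}{d_r}.$$
The variable $\Delta$ depends only on the $\vartheta_{s,i'}$ with $s>r$. It is symmetric, and $|\Delta|\le1/3$ by (7). So the expectation of the last expression is
$$\mathbb E[\cos\Delta]\ \sin\tau_r(i)\ \mathbb E[\sigma_{r,B}\cos\vartheta_{r,i}]\ \gtrsim\ \frac{\tau_r(i)}{|B|}\,\mathbb E\Big|\sum_{i'\in B}\cos\vartheta_{r,i'}\Big|\ \gtrsim\ \frac{\tau_r(i)}{\sqrt{|B|}}.$$
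The final step uses $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$. Since $|B|=M2^{-n_r}$, summing over $i$ and $r$ yields
$$\mathbb E\sum_{i\le M}\xi_i\,\ell(f(\mathbf x_i),\theta_i)\gtrsim\sqrt M\sum_r2^{n_r/2}\omega(d_r)\gtrsim\sqrt m\,\Psi_m.$$
Choose the other $m-M$ samples arbitrarily. Their signs are independent of $f$, so they contribute zero in expectation. Some fixed choice of labels does at least as well as the average, which proves (8).

*The Lipschitz constant.* Return to general $C$. Apply the contraction inequality (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9) conditionally on the $|\xi_i|$, and then Property 1. Either complexity is at most
$$\frac{\rho C}{2m}\,\mathbb E\max_j\max_{I\in\mathcal I_j}\Big|\sum_{i\in I}\xi_i\Big|,$$
where $\mathcal I_j$ is the set of intervals in the ranking of variable $j$.

Let $\Sigma=\sum_i\xi_i$ and $Y_j=\max_{I\in\mathcal I_j}|\sum_{i\in I}\xi_i-\Sigma/2|$. By Lévy's inequality, the range of each walk has mean at most $2\mathbb E|\Sigma|\le2\sqrt m$. Thus $\mathbb EY_j\le\frac52\sqrt m$.

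Each $Y_j$ is a maximum of linear forms with coefficients $\pm\frac12$. Bounded differences or Gaussian concentration (Boucheron et al., 2013) therefore give $\mathbb Ee^{\lambda(Y_j-\mathbb EY_j)}\le e^{\lambda^2m/8}$. Consequently
$$\mathbb E\max_jY_j+\tfrac12\mathbb E|\Sigma|\le3\sqrt m+\sqrt{m\log p/2},$$
which proves (9).

For optimality, take the $x_{ij}$ to be independent uniform signs, the loss $\rho(z+C/2)_+$, and the predictors $\frac C2\mathbf 1\{0\le x_j\le2\}$. The average complexity is at least $\frac{\rho C}{4m}\mathbb E\max_j\sum_i\xi_ix_{ij}$. As $m\to\infty$, the $p$ sums divided by $\sqrt m$ converge to independent standard normal variables, with bounded second moments. The expected maximum of the limit is $(1+o(1))\sqrt{2\log p}$ as $p\to\infty$, and $\frac14\sqrt{2\log p}=\sqrt{\log p/8}$. ∎

We now evaluate $\Psi_m$.

**Corollary 1.**

*(a) Let $\omega(t)=\min\{\rho t,c\}$ with $\Lambda=\rho C/c\ge1$. Then*
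$$\mathfrak R_m\asymp c\min\Big\{1,\sqrt{\frac Dm}\Big\},\qquad D=\begin{cases}\Lambda\sqrt p,&p\le\Lambda^2,\\ \Lambda^2\log(ep/\Lambda^2),&p>\Lambda^2.\end{cases}$$
*This covers $\rho$-Lipschitz losses with values in $[0,c]$. The case $\Lambda=1$ also gives the order for $\omega(t)=\rho t$.*

*(b) Let $\omega(t)=\rho t^\alpha$ with $0<\alpha<1$. With constants depending only on $\alpha$,*
$$\frac{\mathfrak R_m}{\rho C^\alpha}\asymp\begin{cases}\min\{1,\log(ep/m)/m\}^{\alpha/2},&m\le p,\\ p^{(1-\alpha)/2}/\sqrt m,&m>p,\ \alpha>1/2,\\ p^{1/4}\log^{3/4}(em/p)/\sqrt m,&m>p,\ \alpha=1/2,\\ (\sqrt p/m)^\alpha,&m>p,\ \alpha<1/2.\end{cases}$$

*(c) For fixed $p$, $C$ and $\omega$, we have $\mathfrak R_m=O(m^{-1/2})$ if and only if $\int_0^1\omega(t)^{4/3}t^{-5/3}dt<\infty$.*

*Proof.* (a) Lemma 5(a) with $t=1/\Lambda$ gives
$$(\Psi_m/c)^2\asymp\max_{n\le N}\min\{2^n,\Lambda^22^n\eta_n^2\}.$$
Let $H(u)=\log(ep/u)$ for $u\le p$ and $H(u)=p/u$ for $u\ge p$. This function decreases, and $2^n\eta_n^2\asymp H(u)$ for $2^n\le u\le2^{n+1}$. So the maximum is of order $\min\{m,u_*\}$, where $u_*\ge1$ solves $u_*=\Lambda^2H(u_*)$.

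If $p\le\Lambda^2$, then $u_*=\Lambda\sqrt p$. Otherwise $v=u_*/\Lambda^2$ solves $v+\log v=\log(ep/\Lambda^2)$, so $D/2\le u_*\le D$.

(b) Factor out $\rho C^\alpha$ and put $b_n=2^{n/2}\min\{1,\eta_n\}^\alpha$. For $n\le n+l\le k$ we have $b_n\le2^{-l(1-\alpha)/2}(1+l)^{\alpha/2}b_{n+l}$. Hence the coarse levels contribute the order of $b_{\min\{N,k\}}$.

If $N>k$, the equality case of Hölder's inequality shows that the fine levels contribute exactly
$$2^{k(1-\alpha)/2}\Big(\sum_{l=1}^{N-k}2^{l(1-2\alpha)/(2-\alpha)}\Big)^{1-\alpha/2}.$$
Since $b_k=2^{k(1-\alpha)/2}$, the four cases follow.

(c) Put $x_l=2^{l/2}\bar\omega(2^{-l})$ for $l\ge0$. The integral is finite exactly when $x\in\ell^{4/3}$. Also, $\Psi_m$ is bounded in $m$ exactly when
$$\sup_{\|a\|_2\le1}\sum_{n>k}2^{n/2}\bar\omega(a_n2^{-n})<\infty.\tag{11}$$

Suppose that $x\in\ell^{4/3}$. Group the levels by the $l$ for which $2^{-l-1}<a_n2^{-n}\le2^{-l}$. A nonempty group has a largest member $n(l)$, and it contributes at most $Ka_{n(l)}^{1/2}x_l$. By Hölder's inequality, the total is at most $K\|x\|_{4/3}$.

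Suppose that $x\notin\ell^{4/3}$. Then $\sum_lb_l^{1/2}x_l=\infty$ for some nonnegative $b\in\ell^2$. Replace $b_l$ by $\sup_i2^{-|l-i|/2}b_i$, which is still in $\ell^2$, and rescale to norm one. Now $2^lb_l$ at least doubles when $l$ increases by two. So $n(l)=\lfloor\log_2(2^lb_l)\rfloor$ is strictly increasing on each parity class, and it eventually exceeds $k$.

Choose a parity class on which the series diverges. For large $l$ in it, set $a_{n(l)}=2^{n(l)-l}\le b_l$. The corresponding terms of (11) are at least $(b_l/2)^{1/2}x_l$, so (11) fails. ∎

Finally, we record the generalization bound. For i.i.d. data, write $L(f)=\mathbb E\,\ell(f(\mathbf x),y)$ and let $\hat L(f)$ be its empirical version.

**Corollary 2.** *Let $\ell$ have modulus $\omega$ and let $\mathbb E\,\ell(0,y)<\infty$. If $\hat f$ minimizes $\hat L$ over $\mathrm{GAM}_p(C)$, then with probability at least $1-\delta$,*
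$$L(\hat f)\le\inf_{f\in\mathrm{GAM}_p(C)}L(f)+K\frac{\Psi_m}{\sqrt m}+\omega(C)\sqrt{\frac{2\log(1/\delta)}m}.$$

*Proof.* Fix $f^*$ in the class. Then $L(\hat f)-L(f^*)$ is at most $\sup_f\big[(L-\hat L)(f)-(L-\hat L)(f^*)\big]$. By symmetrization, this supremum has mean at most $2\mathfrak R_m$. By Property 1, changing one sample changes it by at most $2\omega(C)/m$. Apply McDiarmid's inequality and let $L(f^*)$ decrease to the infimum. ∎

## 5 Discussion

### 5.1 Related Work

The closest result is (1). Theorem 1 contains it, removes the Lipschitz hypothesis, and is of the right order for every modulus. For example, take a loss with values in $[0,1]$ and Lipschitz constant $1/\gamma$, and let $C=1$. The sample size that (1) requires for accuracy $\epsilon$ is of order $\log p/(\gamma^2\epsilon^2)$. When $p\le\gamma^{-2}$, Corollary 1(a) reduces it to $\sqrt p/(\gamma\epsilon^2)$.

Petersen et al. (2016), Tan and Zhang (2017) and Sadhanala and Tibshirani (2019) analyze additive regression with total variation penalties under squared error. Ki and Guntuboyina (2026) allow interactions, with constants depending on the dimension. These papers do not determine the complexity of general loss classes.

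Entropy bounds for convex hulls go back to Ball and Pajor (1990) and Carl, Kyrezi and Pajor (1999). Koltchinskii, Panchenko and Lozano (2003) use such bounds to improve margin bounds. For fixed $p$, the factor $\sqrt\Lambda$ in Corollary 1(a) already follows from classical entropy estimates. Bellec (2017) finds the localized Gaussian width of a finite convex hull, which corresponds to one of our coarse levels.

Alon et al. (2023) bound the $\gamma$-VC dimension of decision stumps by $O(p/\gamma)$. Da Cunha, Larsen and Zou (2026) obtain $O(\min\{\sqrt p\,\gamma^{-1}\log(p/\gamma),\ \gamma^{-2}\log p\})$. That dimension is a combinatorial analogue of our $D$, with $\gamma=1/\Lambda$.

These estimates concern one scale at a time, and adding them up loses logarithms. For $m>p$, taking $a_n\equiv1$ gives $\log^{3/2}p$ in place of $\log^{1/2}p$ for Lipschitz losses. It gives $\log(em/p)$ in place of $\log^{3/4}(em/p)$ for $\frac12$-Hölder losses.

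Several ideas in the proofs are borrowed:

- The exponent $3/4$ is that of the grid matching theorem of Leighton and Shor (1989). Talagrand (2014, Chapter 4) explains it by square summability across scales in an ellipsoid, and van Handel (2018) develops related methods for convex sets. Greedy multiscale tent constructions also come from the matching literature.
- The set function $\Phi$ is of the kind used by Birman and Solomyak (1967), and the sampling in Lemma 2 adapts Maurey's empirical method.
- Inequality (6) is a known type of statement about random sign polytopes (Litvak et al., 2005).

What we believe to be new is the mixed $\ell^1$/$\ell^2$ profile of Lemma 1 for arbitrary samples, the matching construction of a loss, and the resulting formula (8).

### 5.2 Tightness

A lower bound on Rademacher complexity does not in itself exclude a better algorithm. We therefore bound the expected excess risk $\mathbb EL(\hat f)-\inf_{\mathrm{GAM}_p(C)}L$ directly.

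**Proposition 1.** *Fix $m$, $p$, $C$ and $\omega$.*

*(a) There is a loss with modulus $\omega$ such that every algorithm with output in $\mathrm{GAM}_p(C)$ has expected excess risk $\gtrsim\Psi_m/\sqrt m$ under some distribution.*

*(b) For the loss $\omega(|z-y|)$, every algorithm, with arbitrary output, has expected excess risk $\gtrsim m^{-1/2}\max_{n\le N}2^{n/2}\bar\omega(\eta_n)$ under some distribution.*

*Proof.* (a) Let $m'=Am$ for a large integer $A$. The proof of Theorem 1 gives a loss $\ell$, bounded by some $B$, and $m'$ samples with Rademacher complexity at least $\Psi_{m'}/(K\sqrt{m'})$. Use labels $(y,s)$ with $s=\pm1$ and the loss $B-s\,\ell(z,y)$. Draw uniform signs $\xi_1,\dots,\xi_{m'}$, and let the distribution be uniform on the examples $(\mathbf x_i,(y_i,\xi_i))$.

Condition on the set of at most $m$ indices that the algorithm observes. Its output is independent of the other signs. Since $\Psi_m$ is nondecreasing in $m$, the upper bound in (8) gives
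$$\mathbb E\sum_{i\le m'}\xi_i\,\ell(\hat f(\mathbf x_i),y_i)\le K\sqrt m\,\Psi_m.$$
The average excess risk is therefore at least
$$\frac{\Psi_m}{\sqrt m}\Big(\frac1{K\sqrt A}-\frac KA\Big).$$
Take $A=\lceil4K^4\rceil$.

(b) Apply Lemma 4 with $n$ in place of $N$ and $S=\{n\}$. It gives $2^n$ points on which $\mathrm{GAM}_p(C)$ realizes every pattern with values in $\{0,t\}$, where $t=\kappa C\min\{1,\eta_n\}$. Use the labels $0$ and $t$.

Convert a prediction $z$ into the label $t$ with probability $\omega(|z|)/(\omega(|z|)+\omega(|z-t|))$, and into $0$ otherwise. The denominator is at least $\omega(t)$. So the loss of $z$ is at least $\omega(t)$ times the resulting error probability, with equality for $z\in\{0,t\}$. On $2^n\le m$ shattered points, every classification algorithm has expected excess error $\gtrsim\sqrt{2^n/m}$ under some distribution (Devroye and Lugosi, 1995). Since $\omega(t)\ge\kappa\bar\omega(\eta_n)$, the claim follows. ∎

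Thus, for every modulus, empirical risk minimization has the optimal worst-case order among algorithms with output in $\mathrm{GAM}_p(C)$. The proof of Corollary 1 shows that a single level dominates $\Psi_m$ for Lipschitz losses, bounded Lipschitz losses and $\alpha$-Hölder losses with $\alpha\ne1/2$. In those cases it is optimal among all algorithms. For $\alpha=1/2$, we do not know whether predicting outside the class can remove the factor $\log^{3/4}(em/p)$.
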